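# Why Pruning Helps Meta-Learning: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnitude pruning has been observed to improve Reptile on wide networks, at rates so moderate that counting parameters explains only a constant factor. We prove that the gain can be unbounded. We study a wide, randomly initialized two-layer ReLU network with both layers trained by small gradient steps. The tasks are nonlinear and depend on a few unknown coordinates of a $d$-dimensional input. Reptile finds these coordinates, yet the dense network still needs $\Omega(d)$ examples of a new task. After layer-wise magnitude pruning, this number is $O(1)$ if the pruning rates of the two layers add up to more than one, and remains $\Omega(d)$ if they add up to less. With a common rate, the threshold is 50%. For generic tasks, the width, the number of tasks and the number of rounds are polynomial in $d$.

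## 1 Introduction

A few-shot learner must solve a new task from a handful of examples. Optimization-based meta-learning prepares for this by training an initialization on earlier tasks [7]. Reptile [14] is the simplest such method: it takes a few gradient steps on each task and moves toward the average result.

Tian, Liu, Yuan and Liu [17] found that the accuracy of Reptile can fall as the network gets wider. They also found that pruning the smallest weights of each layer, followed by retraining, reverses the loss. They attributed this to reduced overfitting on the training tasks, and bounded the generalization gap in terms of the number of surviving weights.

**Challenge and motivation.** The experiments in [17] prune between 10% and 60% of the weights. At these rates their bound has the same order as the dense one. It also treats all masks alike, and it does not describe the network that Reptile reaches. Two questions therefore remain. Does pruning provably make Reptile a better few-shot learner? If so, how can removing a constant fraction of the weights matter much?

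**Our contribution.** We answer both questions for two-layer ReLU networks by following pretraining, pruning and adaptation from a random start.

- Reptile aligns almost every neuron with the relevant coordinates. The dense network nevertheless fails to beat a constant predictor with fewer than $cd$ examples.
- Magnitude pruning has a sharp threshold, past which a number of examples independent of $d$ suffices. Pruning either layer alone, at any constant rate, never reaches it.
- The effect is not caused by overfitting, since every round uses fresh tasks. It arises because Reptile makes the masks of the two layers complementary.

## 2 Related Work

**Optimization-based meta-learning.** Nichol et al. [14] introduced the second-order expansion of Reptile from which our analysis starts. Saunshi et al. [16] proved that Reptile learns a one-dimensional representation in a two-layer linear network. Subspace recovery in linear networks is also known for MAML and ANIL [6, 20] and for federated averaging [4]. For ReLU networks, Collins et al. [5] proved feature learning by multi-task training with a separate head for each task. We know of no published guarantee for Reptile with pruning.

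**Network pruning.** The procedure in [17] builds on dense-sparse-dense training [10] and on the lottery ticket hypothesis [8]. Meta-ticket [1] learns masks for few-shot adaptation empirically. The closest theory is that of Vural and Erdogdu [18], who show that pruning down to the sparsity of a single target improves sample complexity. In our setting a constant fraction of the weights survives, and the pruning rule does not know the sparsity of the tasks.

We use several ideas from the study of training dynamics. These are the effect of relative layer scale on how fast a neuron turns [12, 19], lazy training [2], coupling with independent neurons [13], the slow drift of local updates [9], and the path-length argument of [15].

## 3 Method

### 3.1 Problem Setup

Inputs are $x\sim N(0,I_d)$. An unknown set $S\subset[d]$ of $r\ge2$ coordinates is relevant. Write $u=x_S$ and $v=x_{S^c}$. With $\sigma(\xi)=\max(\xi,0)$, fix a finite *teacher*
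$$h(u)=\sum_i b_i\,\sigma(\nu_i^\top u),\qquad \|\nu_i\|=1,\qquad \mathbb E\,h(u)^2=1,$$
that is not a linear function. A task is $y(x)=\pm h(Ou)$, with a uniform sign and a uniform orthogonal matrix $O$. The teacher is *generic* if $\sum_i b_i\nu_i\nu_i^\top\neq0$. Examples are the normalized multiples of $\sigma(u_1)$ and of $|u_1|-|u_2|$.

The network has neurons $z_j=(a_j,w_j)\in\mathbb R\times\mathbb R^d$ and computes
$$f(x)=\frac1m\sum_{j=1}^m\phi(z_j,x),\qquad \phi(z,x)=a\,\sigma(w^\top x).$$
We call $a_j$ the *head* of neuron $j$. At initialization all $a_j^0$ and $w_j^0$ are independent. Each $a_j^0$ is uniform on $[-1,1]$, and each $w_j^0$ is $N(0,I_d)$ conditioned on $\big|\|w_j^0\|-\sqrt d\big|\le d^{1/4}$. At polynomial width the conditioning changes the joint law by $o(1)$ in total variation.

The error on a task is $\mathcal R=\mathbb E_x(f(x)-y(x))^2$. The best constant predictor has error $\operatorname{Var}(h)>0$.

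**Notation.** Functions carry the norm of $L^2(N(0,I_d))$. Norms of whole layers, and of $\theta=(z_j)_j$, are root mean squares over neurons, so $\|a\|^2=\frac1m\sum_ja_j^2$. Constants $c,C>0$ may depend on the fixed parameters of a statement but not on $d$.

### 3.2 Meta-Learning with Layer-wise Pruning

A gradient step on $K$ examples is
$$z_j\leftarrow z_j+\frac{\eta}{K}\sum_{i=1}^K\big(y_i-f(x_i)\big)\nabla_z\phi(z_j,x_i),\qquad\sigma'(0)=0.\tag1$$
This is ordinary gradient descent on the squared loss for the weights $z_j/\sqrt m$, whose initial variances have the usual order $1/m$.

Fix $K_0\ge2$ training shots, $T\ge2$ inner steps, an outer rate $\beta\in(0,1]$ and densities $p_1,p_2\in(0,1]$. Put $\eta_1=\beta T\eta$ and $\eta_2=\beta\binom T2\eta^2$.

> **Algorithm 1: Reptile with magnitude pruning**
>
> 1. *Pretraining for time $t$.* Repeat $\lfloor t/\eta_2\rfloor$ times: draw $B$ fresh tasks with $K_0$ examples each, run $T$ steps of (1) on each, and move $\theta$ a fraction $\beta$ of the way to the average result.
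> 2. *Pruning.* Keep the $\lfloor p_1md\rfloor$ first-layer weights and the $\lfloor p_2m\rfloor$ heads of largest magnitude. Set the rest to zero.
> 3. *Adaptation.* On $K$ examples of a new task, run the gradient flow corresponding to (1) on the surviving weights.

In the flow, $\sigma'(0)$ may take any values in $[0,1]$, and our results hold for every solution. A run is *admissible* if
$$\eta\le\Lambda^{-C_0},\qquad m\ge\eta^{-4},\qquad B\ge m\eta^{-8},$$
where $C_0$ is a large constant and $\Lambda=\Lambda(d,t)$ is defined in (4).

### 3.3 Generalization Analysis

Our main result locates the pruning threshold.

**Theorem 1.** *Fix $h,K_0,T,\beta,p_1,p_2$ and $\varepsilon>0$. There are constants $K_*,\tau_*,c_*,C_0>0$ and a time $t_*=O(d^{-1}\log d)$ such that, for all large $d$, every $t\ge t_*$ and every admissible run, the following holds with probability at least $1-\varepsilon$ over the run, the new task and its examples.*

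*(i) If $p_1+p_2<1$, adaptation on $K_*$ examples for time $\tau_*/\|a\|^2$ gives $\mathcal R\le\varepsilon$. Here $a$ is the pruned head layer.*

*(ii) If $p_1+p_2>1$ and $K\le c_*d$, then $\mathcal R\ge\operatorname{Var}(h)-\varepsilon$ at every adaptation time.*

*If $h$ is generic, then $\Lambda(d,t_*)=d^{O(1)}$. The width, the number of rounds and the number of tasks can then all be polynomial in $d$.*

The dense network does not fail for lack of good features, and stopping pretraining earlier or later does not rescue it.

**Theorem 2.** *The following hold with the same quantifiers and probability.*

*(a) For $t\ge t_*$, all but an $\varepsilon$ fraction of the pretrained neurons satisfy $\|w_{j,S^c}\|\le\|w_j\|/d$.*

*(b) For every $t\ge0$, the unpruned network obeys the lower bound of Theorem 1(ii).*

*(c) For $t\ge t_*$ and any $p_1,p_2$, the pruned network obeys that lower bound if the pruned weights may move during adaptation.*

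Specializing the densities gives the following consequence.

**Corollary 1.** *Pruning both layers at a common rate above 50% gives error $\varepsilon$ with $O(1)$ shots. At a common rate below 50%, $\Omega(d)$ shots are necessary. They are also necessary when only one layer is pruned, at any constant rate below 100%.*

**Remark 1.** The polynomial exponents are not optimized. The step size must be small relative to the pretraining time, so we make no claim about a fixed step size run indefinitely. The boundary $p_1+p_2=1$ is not covered. The gain belongs to the subnetwork adapted in isolation, as in [8]. By Theorem 2(c), this model does not explain the benefit of the dense retraining phase reported in [17].

## 4 Algorithm Analysis

This section describes the mechanism and fixes notation. The proofs are in Appendix A.

### 4.1 Model Pretraining

The labels have a random sign, so the first-order part of Reptile only keeps the output near zero. A wide network achieves this by cancellation between neurons. The second-order part then moves each neuron separately.

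For a neuron $z=(a,w)$ and a random training task, let
$$g=\frac1{K_0}\sum_iy_i\sigma'(w^\top x_i)x_i,\qquad G(z)=(w^\top g,\;ag),\qquad P(z)=\tfrac12\mathbb E\|G(z)\|^2.$$
Put $q=\|w_S\|/\|w\|$ and $\psi(w)=\mathbb E_x[y\,\sigma(w^\top x)]$. Since $\mathbb E[y^2\mid x]=\|u\|^2/r$, separating the diagonal terms gives $P=\frac12\big(\|w\|^2F(q)+a^2\Gamma(q)\big)$, where
$$F=\frac{1+2q^2/r}{2K_0}+\frac{K_0-1}{K_0}\mathbb E\,\psi^2,\qquad 
\Gamma=\frac{d+2}{2K_0}+\frac{K_0-1}{K_0}\mathbb E\|\nabla\psi\|^2.\tag2$$
Here $\psi$ and $\nabla\psi$ are evaluated at $w/\|w\|$, and the expectations are over tasks.

We will show that neuron $j$ follows the solution $\bar z_j(t)$ of $\dot z=\nabla P(z)$ started at $z_j^0$. This flow keeps the directions of $w_S$ and $w_{S^c}$ fixed. With $\chi=|a|/\|w\|$, it reads
$$\dot a=\Gamma(q)\,a,\qquad \tfrac{d}{dt}\|w\|=F(q)\|w\|,\qquad \dot q=\frac{1-q^2}{2}\big(F'(q)+\chi^2\Gamma'(q)\big).\tag3$$
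The heads grow at a rate of order $d$. The term $\chi^2\Gamma'$, which comes from ReLU gates switching between inner steps, then turns the neurons toward $S$. Define
$$\alpha(t)=e^{\Gamma(1)t},\quad 
\Theta(t)=\frac1d\int_0^te^{2(\Gamma(1)-F(1))s}\,ds,\quad 
\Lambda=d\exp\Big(\frac1d\int_0^t\alpha(s)^2ds\Big).\tag4$$

### 4.2 Network Pruning and Adaptation

**Pruning phase.** The heads satisfy $|a_j|\approx|a_j^0|\alpha$, and the irrelevant weights satisfy $\log|w_{jl}|\approx-\frac12\Gamma'(1)(a_j^0)^2\Theta$. The two layers thus rank the neurons in opposite orders. A neuron keeps its head when $|a_j^0|>1-p_2$, and it keeps its irrelevant weights when $|a_j^0|<p_1$. These groups are disjoint when $p_1+p_2<1$ and overlap when $p_1+p_2>1$.

**Adaptation phase.** Large heads make the first layer move much faster than the heads. Neurons in the overlap memorize the new examples through their irrelevant weights before anything is learned. Without overlap, adaptation is kernel regression in $r$ dimensions.

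## 5 Conclusion

In a wide two-layer ReLU network, Reptile finds the relevant features but leaves too many weights free to fit the few examples of a new task. Layer-wise magnitude pruning disables those weights once the two pruning rates add up to more than one, and the number of shots drops from $\Omega(d)$ to $O(1)$. Deeper networks, large inner steps and the role of dense retraining remain open.

## A Proofs of Results

Throughout, $d$ is large. Terms $o(1)$ are uniform over $t$ and over admissible runs, and "w.h.p." means with probability $1-o(1)$. The symbol $\tilde O$ hides a factor $(\Lambda\log(1/\eta))^C$ with $C$ independent of $C_0$. We choose $C_0$ last, so that each such factor is at most $\eta^{-1/100}$.

### A.1 The Limiting Flow

**Lemma 1.** *The functions $F$ and $\Gamma-(d+2)/(2K_0)$ do not depend on $d$ and are $C^1$ on $[0,1]$. For some $\mu\ge1$, with $\mu=1$ when $h$ is generic,*
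$$0\le F'\le Cq,\qquad cq^\mu\le\Gamma'\le Cq,\qquad \Gamma-F\ge\frac d{2K_0}.$$
*On $\{w\ne0\}$, the field $\nabla P$ has local Lipschitz constant at most $C(d+\chi^2)$.*

*Proof.* For unit vectors, $\mathbb E\,\sigma(\nu^\top x)\sigma(w^\top x)=J(\nu^\top w)$ by [3], where
$$J(\xi)=\frac{\sqrt{1-\xi^2}+(\pi-\arccos\xi)\xi}{2\pi},\qquad J''(\xi)=\frac1{2\pi\sqrt{1-\xi^2}}.$$
The Taylor coefficients of $J$ are positive in degree one and in all even degrees, and zero otherwise. Also $(1-\xi^2)J''+\xi J'-J=0$.

Put $H(\zeta)=\sum_ib_iJ(\nu_i^\top\zeta)$. For the task $y=h(u)$ and a unit vector $w$ with $w_S=\zeta$,
$$\psi=H,\qquad\|\nabla\psi\|^2=H^2+\|\nabla H\|^2-(\zeta^\top\nabla H)^2.$$
Averaging over tasks amounts to averaging over $\zeta=q\omega$ with $\omega$ uniform on the sphere. This proves independence of $d$. Since $\|\nabla\psi\|^2\ge\psi^2$, it also gives the bound on $\Gamma-F$.

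*Regularity.* Both averages are even and analytic on $(-1,1)$. With $\xi_i=q\nu_i^\top\omega$,
$$\|\nabla H\|^2-(\zeta^\top\nabla H)^2=\sum_{i,i'}b_ib_{i'}J'(\xi_i)J'(\xi_{i'})(\nu_i^\top\nu_{i'}-\xi_i\xi_{i'}).$$
The last factor has absolute value at most $\sqrt{(1-\xi_i^2)(1-\xi_{i'}^2)}$, so the $q$-derivative is bounded. Dominated convergence shows that $F,\Gamma\in C^1[0,1]$, and evenness gives $|F'|,|\Gamma'|\le Cq$.

The function $\|w\|J(\nu^\top w/\|w\|)$ is smooth off the line $\mathbb R\nu$. Near a nonzero point of that line, it is a linear function plus $\operatorname{dist}(w,\mathbb R\nu)^3$ times a smooth function. Hence $\nabla^2\psi$ is locally Lipschitz. By rotational symmetry and homogeneity, $\|\nabla^k\psi\|_{\rm op}\le C\|w\|^{1-k}$ for $k\le3$, almost everywhere. With (2), this bounds the Hessian of $P$ as claimed.

*Monotonicity.* The power $(\nu^\top\omega)^k$ is a positive combination of the zonal harmonics of degrees $k,k-2,\dots$. Therefore
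$$H(q\omega)=\sum_\ell R_\ell(q)Y_\ell(\omega),$$
where $Y_\ell$ is the degree-$\ell$ harmonic component of the measure $\sum_ib_i\delta_{\nu_i}$. For even $\ell$, $R_\ell$ is a series in $q^\ell,q^{\ell+2},\dots$ with positive coefficients. The function $R_1$ is linear, and the other odd terms vanish. Thus $\mathbb E\psi^2=\sum_\ell\|Y_\ell\|^2R_\ell^2$ is nondecreasing, and so is $F$.

Write $R=R_\ell$ and $\lambda=\ell(\ell+r-2)$. Then $\mathbb E\|\nabla\psi\|^2=\sum_\ell\|Y_\ell\|^2\Gamma_\ell$, where
$$\Gamma_\ell=R^2+(1-q^2)R'^2+\lambda R^2/q^2.$$
The equation for $J$ gives $\Delta H-\zeta^\top\nabla^2H\,\zeta+\zeta^\top\nabla H-H=0$. Its radial form is
$$\lambda R=(1-q^2)q^2R''+(r-1)qR'+q^2(qR'-R).\tag5$$
Put $e=qR'/R$. Eliminating $R''$ with (5) yields
$$\frac{q^3\Gamma_\ell'}{2R^2}=\lambda(2e-1)-(r-1)e^2-2q^2e(e-1).\tag6$$
There are three cases.

- If $\ell\ge2$ is even, then $e\ge2$ and $q^2R''\ge qR'-R$ term by term. So (5) gives $\lambda\ge re-1$, and (6) is at least $(e-1)((r-1)e-1)\ge1$. Hence $\Gamma_\ell'\ge cq^{2\ell-3}$.
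- If $\ell=1$, then $e=1$ and (6) is zero.
- If $\ell=0$, then (5) gives $q^2(1-e)\ge(r-1)e$, so (6) is at least $(r-1)e^2$. Hence $\Gamma_0'\ge2R'^2/q\ge cq$.

Since $h$ is not linear, $Y_\ell\neq0$ for some even $\ell$. If $h$ is generic, this holds for $\ell=0$ or $\ell=2$. ∎

Call a neuron *regular* if $|a^0|\ge d^{-3}$, $\min_l|w_l^0|\ge d^{-4}$ and $\|w_S^0\|\le d^{1/4}$. A neuron is irregular with probability $O(d^{-3})$, so w.h.p. at most $m/d^2$ neurons are irregular.

**Lemma 2.** *Along (3), $\|w_S\|$ is nondecreasing, and every neuron satisfies*
$$|a|\le\alpha,\qquad\tfrac12\sqrt d\le\|w\|\le2\sqrt d\,e^{F(1)t},\qquad\|w_S\|\le\max(1,\|w_S^0\|)\,\alpha.$$
*Regular neurons also satisfy the following.*

*(a) $|a|=(1+o(1))|a^0|\alpha$.*

*(b) If $\alpha\le d$, then $q\le1/2$.*

*(c) For each $\varepsilon'>0$ and sufficiently large $C_1$, define $t_*$ by $\Theta(t_*)=C_1\log d$ if $\mu=1$, and by $\Theta(t_*)=d^{C_1}$ otherwise. Then, for $t\ge t_*$ and $l\notin S$,*
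$$\Big|\log|w_l|+\tfrac12\Gamma'(1)(a^0)^2\Theta\Big|\le\varepsilon'\Theta.$$

*Proof.* By Lemma 1, $q$, $\|w\|$ and $\chi$ are nondecreasing, and the first two bounds follow. While $\chi\le1$, we have $\frac d{dt}\log\|w_S\|=F+\dot q/q\le C\le\Gamma(1)$. Afterwards $\|w_S\|\le|a|\le\alpha$.

For a regular neuron, $q\ge d^{-5}$ and $\chi^2\ge d^{-8}e^{td/K_0}$. So (3) gives
$$1-q^2\le\exp\big(-d^{-C}(e^{td/K_0}-1)\big),$$
and the integral of $1-q$ over all time is $O(d^{-1}\log d)$. Since $F'$ and $\Gamma'$ are bounded, this proves (a). It also gives $\|w\|=(1+o(1))\sqrt d\,e^{F(1)t}$, so that
$$\mathcal T:=\int_0^t\chi^2=(1+o(1))(a^0)^2\Theta.$$

For (b), note that $q(0)\le2d^{-1/4}$ and $\log(q/q(0))\le C(t+\mathcal T)\le C(t+\alpha^2/d^2)\le C$.

For (c), equation (3) gives $\frac d{dt}\log|w_l|=F-\frac q2(F'+\chi^2\Gamma')$. Thus
$$\log|w_l|=-\int\tfrac12q\,\Gamma'(q)\,d\mathcal T+O(t+\log d).$$
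Choose $\bar q<1$ such that $|q\Gamma'(q)-\Gamma'(1)|\le\varepsilon'/2$ on $[\bar q,1]$. Before $q$ reaches $\bar q$, we have $dq/d\mathcal T\ge cq^\mu$. This stage therefore contributes at most $C\int_{d^{-5}}^1q^{-\mu}dq$ to $\mathcal T$. For large $C_1$, both this quantity and $t+\log d$ are arbitrarily small multiples of $\Theta$. ∎

We record some consequences of (4).

- The time $t_*$ is $O(d^{-1}\log d)$, and $\Lambda(d,t_*)\le de^{2\Theta(t_*)}$. This is polynomial for generic $h$.
- For every $t$, the quantities $\alpha$, $t$, $e^\Theta$ and $\|\bar z_j\|$ are at most $\Lambda^C$. Also $\alpha\le1+Cd^2\Theta$.
- Within distance one of any $\bar z_j(s)$, the field $\nabla P$ has Lipschitz constant $L(s)=C(d+\alpha(s)^2/d)$, and $\exp\int_0^tL\le\Lambda^C$.

### A.2 Reptile Follows the Flow

**Lemma 3.** *Suppose all neurons satisfy $\|z_j\|\le\Lambda^C$ and $\|w_j\|\ge1$. Let $z$ be one of them, and let $z^{(k)}$ be its value after $k$ inner steps on a random task. With $\epsilon=\eta+\|f\|^{2/3}$,*
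$$\mathbb Ez^{(T)}=z-T\eta\,\mathbb E_x[f(x)\nabla\phi(z,x)]+\tbinom T2\eta^2\nabla P(z)+\tilde O(\eta^2\epsilon).$$

*Proof.* All quantities grow at most polynomially in $\Lambda$ and in the input norms. Gaussian tails therefore let us treat these norms as $\tilde O(1)$, at an additive cost $O(\eta^{10})$.

The function $f$ is $\tilde O(1)$-Lipschitz. Averaging over a slab of width $\lambda\le1$ around a hyperplane gives $\mathbb E[|f|\mid w^\top x=0]=\tilde O(\lambda+\|f\|/\sqrt\lambda)$. Taking $\lambda=\min(1,\|f\|^{2/3})$, we get
$$\mathbb E|f|+\mathbb E\big[|f|\bigm| w^\top x=0\big]=\tilde O(\epsilon).\tag7$$

Each step moves the neurons and the outputs by $\tilde O(\eta)$. A gate $\sigma'(w^\top x_i)$ can thus switch only if $x_i$ lies in a strip $|w^\top x_i|\le\tilde O(\eta)$, which has probability $\tilde O(\eta)$. Consequently, for every neuron,
$$\mathbb E\|z^{(k)}-z-k\eta G(z)\|=\tilde O(\eta\epsilon).\tag8$$
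Let $\Xi=\nabla\phi(z^{(k)},x_1)-\nabla\phi(z,x_1)$. By exchangeability, $\eta^{-1}\mathbb E[z^{(k+1)}-z^{(k)}]$ equals
$$\mathbb E\big[(y_1-f^{(k)}(x_1))\nabla\phi(z,x_1)\big]-\mathbb E[f^{(k)}(x_1)\Xi]+\mathbb E[y_1\Xi].$$

*First two terms.* By (8), up to an error of mean absolute value $\tilde O(\eta\epsilon)$,
$$f^{(k)}(x_1)=f(x_1)+\frac{k\eta}m\sum_j\nabla\phi(z_j,x_1)^\top G(z_j).$$
Both this sum and $y_1$ are odd in the sign of the task. The first term is therefore $-\mathbb E[f\nabla\phi]+\tilde O(\eta\epsilon)$. The second is $\tilde O(\eta\epsilon)$ by (7), because $\Xi$ is $\tilde O(1)$ on the strip and $\tilde O(\eta)$ off it.

*Third term.* Put $\xi_k=w^{(k)\top}x_1$. By (8),
$$\mathbb E[y_1\Xi]=k\eta\big(a\,\mathbb E\|g\|^2,\ \mathbb E[(w^\top g)g]\big)+(0,\,aV)+\tilde O(\eta\epsilon),$$
where $V=\mathbb E[y_1x_1(\mathbf 1_{\xi_k>0}-\mathbf 1_{\xi_0>0})]$. The vector multiplying $k\eta$ equals $\nabla P-(0,\frac12a^2\nabla_w\Gamma)$. It remains to show that $V=\frac12k\eta a\nabla_w\Gamma+\tilde O(\eta\epsilon)$.

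Condition on the task, on $x_2,\dots,x_{K_0}$, and on the component of $x_1$ orthogonal to $w$. Only $\xi_0$ remains random, and only values in the strip contribute. At a cost $\tilde O(\eta^2)$, we may assume that no other input is in the strip, and evaluate $x_1$, $y_1$ and the density of $\xi_0$ at $\xi_0=0$. Set
$$s_-=\frac a{K_0}\sum_{i\ge2}y_i\sigma'(w^\top x_i)x_i^\top x_1,\qquad s_+=s_-+\frac a{K_0}y_1\|x_1\|^2.$$
Each step adds $\eta s_-$ to $\xi_k$ if $\xi_k\le0$, and $\eta s_+$ otherwise. The error is $\tilde O(\eta\epsilon')$, where $\epsilon'=\eta+\max_i|f(x_i)|$. These errors affect the signs only if $\xi_0$ is within $\tilde O(\eta\epsilon')$ of a point $-\eta(ns_-+n's_+)$ with integers $0\le n,n'\le T$. By (7), dropping them costs $\tilde O(\eta\epsilon)$.

For the error-free recursion,
$$\int(\mathbf 1_{\xi_k>0}-\mathbf 1_{\xi_0>0})\,d\xi_0=k\eta\big(\max(s_-,0)+\min(s_+,0)\big).$$
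This is immediate unless $s_+<0<s_-$. In that case one step maps Lebesgue measure to itself plus its restriction to $(\eta s_+,\eta s_-]$. The restriction is invariant, so every step has the same net flux across zero as the first.

Averaging over the sign of the task replaces the last bracket by $(s_-+s_+)/2$. Thus
$$V=\frac{k\eta}{\sqrt{2\pi}\|w\|}\,\mathbb E\Big[y_1x_1\Big(s_-+\frac{a\,y_1\|x_1\|^2}{2K_0}\Big)\Bigm|\xi_0=0\Big]+\tilde O(\eta\epsilon).$$
The second summand vanishes because $\mathbb E[y_1^2\mid x_1]$ is even. For a fixed task, $\nabla^2\psi=(\sqrt{2\pi}\|w\|)^{-1}\mathbb E[y\,xx^\top\mid w^\top x=0]$. The first summand therefore contributes
$$k\eta a\,\frac{K_0-1}{K_0}\,\mathbb E[\nabla^2\psi\,\nabla\psi]=\tfrac12k\eta a\nabla_w\Gamma.$$
Summing over $k=0,\dots,T-1$ completes the proof. ∎

**Lemma 4.** *In an admissible run, w.h.p. the pretrained neurons satisfy $\max_j\|z_j-\bar z_j(t)\|\le\eta^{1/3}$.*

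*Proof.* At round $n$, put $\delta_j=z_j-\bar z_j(n\eta_2)$ and $D=\frac1m\sum_j\|\delta_j\|^2$. Let $\bar f$ be the network with neurons $\bar z_j(n\eta_2)$. We prove by induction that $D\le\eta^{1.8}$ and $\max_j\|\delta_j\|\le\eta^{0.4}$. There are $\tilde O(\eta^{-2})$ rounds, and three events hold w.h.p.

1. As long as the induction hypothesis holds, the averaged update of each neuron is within $\eta^3$ of its conditional mean. By Chebyshev's inequality, the total failure probability is $\tilde O(m\eta^{-6}/B)$.
2. We have $\sum_n\eta_1\|\bar f_n\|^2\le\eta^2$. Indeed, the $\bar z_j$ are independent and symmetric under $a\mapsto-a$, so $\mathbb E\|\bar f_n\|^2=\tilde O(1/m)$.
3. Let $d_{jj'}=\operatorname{dist}(w^0_{j',S},\mathbb Rw^0_{j,S})$. For every $j$, at most $C\eta^{1/2}m$ indices $j'$ have $d_{jj'}\le\eta^{1/2}$. This follows from $r\ge2$ and Chernoff's bound.

By Lemma 3, the errors in the next round are
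$$\delta_j^+=\delta_j-\eta_1\mathbb E_x[f\nabla\phi(z_j,x)]+\eta_2\big(\nabla P(z_j)-\nabla P(\bar z_j)\big)+e_j,\tag9$$
where $e_j=\tilde O(\eta^3+\eta^2\|f\|^{2/3})$. The expectation in (9) is $\tilde O(\|f\|)$. We show next that this term is nearly contractive.

Let $\varrho=\bar f-f+\frac1m\sum_j\nabla\phi(z_j,\cdot)^\top\delta_j$. Since $\phi$ is bilinear while its gate is fixed, for $\|x\|=\tilde O(1)$ we have
$$|\varrho(x)|=\tilde O\Big(D+\frac1m\sum_j\|\delta_j\|I_j\Big),\qquad I_j=\mathbf 1\{|\bar w_j^\top x|\le\tilde O(\|\delta_j\|)\}.$$
Given $\bar w_j^\top x$, the variable $\bar w_{j'}^\top x$ has standard deviation at least $d_{jj'}$, because $w_S$ keeps its direction and grows. Hence
$$\mathbb EI_jI_{j'}=\tilde O\big(\|\delta_j\|\min(1,\|\delta_{j'}\|/d_{jj'})\big).$$
Split the pairs at $d_{jj'}=\eta^{1/2}$. Applying Cauchy–Schwarz and event 3 to the close pairs gives
$$\|\varrho\|^2=\tilde O\big(D^2\eta^{-1/2}+D^{3/2}\eta^{1/4}+\eta^{10}\big)\le\eta D+\eta^9.$$
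Moreover,
$$\frac1m\sum_j\delta_j^\top\mathbb E_x[f\nabla\phi(z_j,x)]=\langle f,f-\bar f+\varrho\rangle\ge\tfrac34\|f\|^2-2\|\bar f\|^2-2\|\varrho\|^2.$$

Now square (9) and average over $j$. Use $2\delta_j^\top e_j\le\eta^2\|\delta_j\|^2+\eta^{-2}\|e_j\|^2$, and apply Young's inequality to $\eta^2\|f\|^{4/3}=(\eta\|f\|^2)^{2/3}(\eta^4)^{1/3}$. This gives
$$D^++\eta_1\|f\|^2\le(1+C\eta_2L)D+4\eta_1\|\bar f\|^2+\tilde O(\eta^4).$$
Since $\exp\int L\le\Lambda^C$, Grönwall's inequality and event 2 yield $D^++\sum\eta_1\|f\|^2=\tilde O(\eta^2)$, with the sum taken over the rounds so far.

By Cauchy–Schwarz, $\sum\eta_1\|f\|=\tilde O(\eta^{1/2})$. Also $\eta^2\|f\|^{2/3}\le\eta\|f\|+\eta^4$. Applying Grönwall's inequality to (9) for each neuron gives $\|\delta_j^+\|=\tilde O(\eta^{1/2})$. Both induction bounds are recovered. Rounding $t$ to a multiple of $\eta_2$ costs only $\tilde O(\eta^2)$. ∎

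### A.3 The Pruning Masks

**Lemma 5.** *Fix a small $\gamma>0$. For suitable $\varepsilon'$ and $C_1$ in Lemma 2, the following hold w.h.p. for each $t\ge t_*$.*

*(a) A regular neuron keeps its head if $|a^0|\ge1-p_2+o(1)$, and loses it if $|a^0|\le1-p_2-o(1)$.*

*(b) A regular neuron keeps all its incoming weights if $|a^0|\le p_1-2\gamma$. It keeps exactly those in $S$ if $|a^0|\ge p_1+2\gamma$.*

*(c) Pruning moves each $w_j$ by at most $1/(d\alpha)$, and the pruned network has $\|f\|=o(1)$.*

*The unpruned network has $\|f\|=o(1)$ w.h.p. for each $t\ge0$.*

*Proof.* The empirical law of the $|a_j^0|$ is asymptotically uniform on $[0,1]$. So (a) follows from Lemmas 2(a) and 4.

For (b), assume $p_1<1$, since otherwise no incoming weight is removed. Put $\kappa=\Gamma'(1)/2$ and take $\varepsilon'<\kappa\gamma^2/8$. For large $C_0$, Lemma 4 transfers Lemma 2(c) to the actual weights, with $2\varepsilon'$ in place of $\varepsilon'$. The relevant weights of regular neurons have magnitude at least $d^{-4}/2\ge e^{-\varepsilon'\Theta}$.

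Regular neurons with $|a^0|\le p_1+\gamma$ hold more than a fraction $p_1$ of all first-layer weights. The irrelevant weights of those with $|a^0|\ge p_1-\gamma$ form more than a fraction $1-p_1$. Hence the pruning threshold $\vartheta$ satisfies
$$\kappa(p_1-\gamma)^2-2\varepsilon'\le-\frac{\log\vartheta}{\Theta}\le\kappa(p_1+\gamma)^2+2\varepsilon'.$$
Comparing this with Lemma 2(c) proves (b). It also gives $\sqrt d\,\vartheta\le\sqrt d\,e^{-c\Theta}\le1/(d\alpha)$ for large $C_1$. First-layer pruning thus changes $f$ by $O(1/d)$.

It remains to control the effect of pruning the heads. The triple $(a,\|w_S\|,\|w_{S^c}\|)$ starts with a bounded density and follows a three-dimensional flow with Lipschitz constant $L$. Its density and the radius of its support stay $\tilde O(1)$. Hence $\bar a_j(t)$ has density $\tilde O(1)$.

For $s$ in the grid $\eta^{1/3}\mathbb Z\cap[0,2\alpha]$, let $\bar f^s$ retain the neurons $\bar z_j$ with $|\bar a_j|\ge s$. Sign symmetry gives $\mathbb E\|\bar f^s\|^2=\tilde O(1/m)$. By Chebyshev's inequality and a union bound, w.h.p. all $\|\bar f^s\|\le\eta$, and every grid cell contains a fraction $\tilde O(\eta^{1/3})$ of the $|\bar a_j|$. By Lemma 4, the actual network with pruned heads is within $\tilde O(\eta^{1/3})$ of some $\bar f^s$. Taking $s=0$ covers the unpruned network at any time. ∎

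### A.4 Proof of Theorem 1(i)

Choose $\gamma<(1-p_1-p_2)/3$. By Lemma 5, every regular neuron that keeps its head has incoming mask exactly $S$. Its incoming vector has norm at least $c\sqrt d$ and direction $\omega_j+o(1)$, where $\omega_j=w^0_{j,S}/\|w^0_{j,S}\|$. Neurons without a head play no role.

Put $N=\|a\|^2$. Then $N\ge c\alpha^2\ge cd^2$, $\max_ja_j^2\le CN$ and $\max_j\|w_j\|^2=o(N)$.

*Reduction to a kernel.* Fix $K$ and $\tau_*$, and measure adaptation time in units of $1/N$. Let $\Pi_j$ be the projection onto the surviving inputs of neuron $j$. With residuals $\rho_i=y_i-f(x_i)$, the output obeys $\dot f(x)=\frac1K\sum_i\rho_i\hat k(x,x_i)$, where
$$\hat k(x,x')=\frac1{mN}\sum_{j\text{ with head}}\Big[\sigma(w_j^\top x)\sigma(w_j^\top x')+a_j^2\sigma'(w_j^\top x)\sigma'(w_j^\top x')\,x^\top\Pi_jx'\Big].$$
The chain rule holds for almost all times, because an absolutely continuous function has zero derivative almost everywhere on its zero set. In particular the loss is nonincreasing, so the residuals are bounded in probability.

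Up to time $\tau_*$, w.h.p. all neurons keep norm $O(\sqrt N)$. Regular neurons move by $O(N^{-1/2})$ in probability. Irregular neurons contribute $O(\|x\|\|x'\|/d^2)$ to $\hat k$, and the first summand of the regular neurons contributes $o(\|u\|\|u'\|)$.

The $\omega_j$ are uniform and independent of the $a_j^0$. By Lemmas 2(a) and 5(a) and the law of large numbers, uniformly in time and in probability,
$$\hat k(x,x')\to k(u,u')=\mathbb P_\omega(\omega^\top u>0,\ \omega^\top u'>0)\;u^\top u'.$$
We also have $|\hat k|\le C(\|u\|\|u'\|+\|x\|\|x'\|/d^2)$, and initially $\|f\|=o(1)$. By Grönwall's inequality and dominated convergence, the adapted network converges in $L^2$, in probability, to gradient flow with kernel $k$ started at zero.

*The kernel learns the task.* This remaining problem does not involve $d$. By rotation and sign invariance, take $y=h(u)$. The kernel has the feature map
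$$\Phi(u)=\big(\omega\mapsto\mathbf 1_{\omega^\top u>0}\,u\big)\in L^2(\mathbb S^{r-1};\mathbb R^r).$$
Let $\pi_i$ be the uniform density on a small cap around $\nu_i$, and put $\varphi^*(\omega)=\sum_ib_i\pi_i(\omega)\omega$. Then
$$\langle\varphi^*,\Phi(u)\rangle=\sum_ib_i\,\mathbb E_\omega[\pi_i(\omega)\sigma(\omega^\top u)],$$
which has error at most $\varepsilon/4$ when the caps are small. By convexity, the population flow $\bar\varphi$ has error at most $\varepsilon/4+\|\varphi^*\|^2/\tau_*$ at time $\tau_*$. Choose $\tau_*$ to make this at most $\varepsilon/2$.

Let $\Sigma=\mathbb E\,\Phi\otimes\Phi$ and $\mathbf b=\mathbb E\,y\Phi$, and let hats denote their empirical versions. Since $\hat\Sigma\succeq0$, the empirical flow differs from $\bar\varphi$ by at most
$$\tau_*\Big(\|\hat{\mathbf b}-\mathbf b\|+\|\hat\Sigma-\Sigma\|\sup_{\tau\le\tau_*}\|\bar\varphi_\tau\|\Big).$$
This tends to zero in probability as $K\to\infty$. Choosing $K_*$ large, and then $d$ large, proves (i). ∎

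### A.5 Proofs of Theorem 1(ii) and Theorem 2

Theorem 2(a) follows from Lemmas 2(c) and 4, applied to the regular neurons with $|a^0|\ge\varepsilon/2$.

We prove the three lower bounds together. In each case there is a fixed interval $I\subset(0,1]$, of positive length and bounded away from zero, with the following property. Every regular neuron with $|a^0|\in I$ keeps its head and can move all its incoming weights. For Theorem 1(ii), Lemma 5 provides such an interval inside $(1-p_2,p_1)$. For Theorem 2(b) and (c), take a short interval ending at $1$.

Let $\mathcal J$ be the set of these neurons. By Lemmas 2 and 4, they have $|a_j|\ge c\alpha$. The same lemmas give $\|a\|\le2\alpha$ and, w.h.p., $\frac1m\sum_j\|w_{j,S}\|^2\le C\alpha^2$.

*The new examples.* Let $X\in\mathbb R^{K\times d}$ hold the inputs, and take $c_*\le1/16$. A standard Gaussian matrix satisfies $\mathbb P(\sigma_{\min}(X)\le\sqrt d-\sqrt K-s)\le e^{-s^2/2}$ by [11]. Together with Gaussian tail bounds and $r\ge2$, this shows that w.h.p., for all $i$,
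$$\sigma_{\min}(X)\ge\tfrac12\sqrt d,\qquad\tfrac12\sqrt d\le\|v_i\|\le\|x_i\|\le2\sqrt d,\qquad\|u_i\|\ge d^{-2/3}.$$
Since $|h(u)|\le C\|u\|$ and $\|f\|=o(1)$, the initial residual vector satisfies $\|\rho\|^2\le Cc_*d$ w.h.p. None of the constants below depends on $c_*$.

*Many gates stay open.* Let $\omega_j$ and $\omega_j'$ be the directions of $w^0_{j,S}$ and $w^0_{j,S^c}$, and set
$$\mathcal J_i=\big\{j\in\mathcal J:\ \omega_j^\top u_i\ge\|u_i\|/2,\ \ \omega_j'^\top v_i\ge\|v_i\|/\sqrt d\big\}.$$
The variables $a_j^0,\omega_j,\omega_j'$ are independent, and each condition has probability bounded below. Hoeffding's inequality gives $|\mathcal J_i|\ge cm$ for all $i$, w.h.p. For $j\in\mathcal J_i$,
$$\bar w_j^\top x_i\ge c\sqrt d\,\big(q\,d^{-2/3}+\sqrt{1-q^2}\big)\ge c\sqrt d/\alpha.$$
The last inequality uses Lemma 2(b) when $\alpha\le d$ and is immediate otherwise. By Lemmas 4 and 5(c), the actual weights satisfy the same bound with a smaller constant.

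Such a neuron keeps its gate at $x_i$ open, and keeps $|a_j|\ge c\alpha$, as long as it moves by at most $c'/\alpha$. By Markov's inequality, there is $c_1>0$ such that half of each $\mathcal J_i$ has this property whenever the total displacement satisfies $\|\Delta\theta\|\le c_1/\alpha$.

*The path is short.* Rescale time so that the loss is $\frac12\|\rho\|^2$. Let $D_j$ be the diagonal matrix of the gates of neuron $j$. While $\|\Delta\theta\|\le c_1/\alpha$,
$$\|\dot\theta\|^2\ge\frac1m\sum_{j\in\mathcal J}a_j^2\|X^\top D_j\rho\|^2\ge\frac d{4m}\sum_{j\in\mathcal J}a_j^2\|D_j\rho\|^2\ge c\,d\,\alpha^2\|\rho\|^2.$$
Therefore
$$-\frac d{d\tau}\|\rho\|=\frac{\|\dot\theta\|^2}{\|\rho\|}\ge c\sqrt d\,\alpha\|\dot\theta\|.$$
The length of the path is thus at most $C\sqrt{c_*}/\alpha$. For small $c_*$ this is below $c_1/\alpha$, so the estimate holds for all time.

*Little is learned.* Put $\tilde y=(y-\mathbb Ey)/\sqrt{\operatorname{Var}(h)}$. The map $w\mapsto\mathbb E[\tilde y\,\sigma(w^\top x)]$ is 1-Lipschitz and vanishes when $w_S=0$. If $f'$ is the adapted network and $a'$ its head layer, then
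$$|\langle f'-f,\tilde y\rangle|\le\frac1m\sum_j\big(|\Delta a_j|\,\|w_{j,S}\|+|a_j'|\,\|\Delta w_j\|\big)\le C\alpha\|\Delta\theta\|\le C\sqrt{c_*}.$$
Consequently, at every adaptation time,
$$\sqrt{\mathcal R}\ge\langle y-f',\tilde y\rangle\ge\sqrt{\operatorname{Var}(h)}-C\sqrt{c_*}-o(1).$$
Choosing $c_*$ small completes both proofs. ∎

### A.6 Proof of Corollary 1

Apply Theorem 1 with $p_1=p_2$, and then with $p_1=1$ or $p_2=1$. ∎
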